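# An elementary proof of the uniform convergence rate for competing risks regressions under right censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordes and Gneyou (2011) gave an almost sure uniform rate for a kernel estimator of cause specific regression functions when censoring depends on the covariates. We give a short proof whose probabilistic tools are the inequalities of Markov and Hoeffding and the Borel–Cantelli lemma. Censoring is handled by a deterministic convexity argument, without cumulative hazards. Two of the four bandwidth conditions become unnecessary. We also show that the published bias term $h_n^{2d}$ is incorrect in dimension $d\ge2$ and must be read as $h_n^2$.

**Keywords:** *Competing risks, Beran estimator, inverse censoring weights, symmetrization, convergence rate.*

**AMS Subject Classification:** *62N02; 62G05; 62G20*

## 1 Introduction

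Kernel methods for censored data with covariates go back to Beran (1981) and Dabrowska (1989). In the competing risks version of the problem, an individual with covariate $Z\in\mathbb R^d$ has nonnegative, possibly dependent failure times $T_1,\dots,T_m$. Let $X$ be their minimum and $\eta$ the index of the cause that produces it. A censoring time $C\ge0$, whose law has no atoms, is independent of $X$ given $Z$. The data are independent copies $(Y_i,\xi_i,Z_i)$ of $(Y,\xi,Z)$, where $Y=\min(X,C)$ and $\xi=\eta I(X\le C)$.

Bordes and Gneyou (2011), cited below as BG, estimate a truncated version $\bar r_j(z)$ of $\mathbb E[\psi(X)I(\eta=j)|Z=z]$ by a kernel estimator $\hat r_{jn}(z)$ with bandwidth $h_n$. Their main result, Theorem 3.2, states that on a compact set $\Delta$

$$
\sup_{z\in\Delta}|\hat r_{jn}(z)-\bar r_j(z)|=\mathcal O(a_n)+\mathcal O(h_n^{2d})\quad\text{a.s.},\qquad a_n=\Big(\frac{|\log h_n|}{nh_n^d}\Big)^{1/2}.\tag{1.1}
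$$

We prove the rate $\mathcal O(a_n)+\mathcal O(h_n^2)$. This is (1.1) when $d=1$, and also when $d\ge2$ and $h_n^2=\mathcal O(a_n)$. In every other case (1.1) is false, as Section 4 shows.

The proof in BG has two stages. The first controls the conditional subdistribution functions. It uses entropy bounds for VC classes, Talagrand's inequality, Montgomery-Smith's maximal inequality on dyadic blocks, and the density estimation theorems of Giné and Guillou (2002). The second reaches Beran's estimator through a perturbed cumulative hazard and a logarithmic expansion. A standard alternative for the second stage is to estimate the hazard and then invoke continuity of the product integral (Gill and Johansen, 1990). Related results are those of Ausset et al. (2019) on Beran's estimator and of Bladt and Furrer (2023) on multistate models at a fixed covariate value.

We simplify both stages. In the first, we observe that replacing $|\log h_n|$ by $\log n$ does not change the right-hand side of (1.1). A union bound for each $n$ is therefore enough, and chaining, blocking and Talagrand's inequality all drop out. The union bound is the relative deviation argument of Vapnik and Chervonenkis (1974), developed by Anthony and Shawe-Taylor (1993) and Bartlett and Lugosi (1999). The closest use we know is by Portier (2026), for univariate density estimators with piecewise monotone kernels. The treatment of kernels built from a polynomial and a function of bounded variation follows an idea of Nolan and Pollard (1987). We claim no novelty for this method, and we prove the version we need in full.

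In the second stage, we use the fact that inverse censoring weights conserve total mass. This identity is classical (see Efron (1967) and Satten and Datta (2001), and Mao (2026) for a related multistate representation). It makes the accumulated error of the weights a running convex combination of small terms, and the required bound follows at once.

Section 2 fixes the notation, Section 3 contains the whole proof, and Section 4 gives consequences and counterexamples.

## 2 Definitions and nonparametric estimators

Write $\bar L=1-L$, and let $\int_0^t$ denote integration over $[0,t]$. Let $F_X(\cdot|z)$, $G(\cdot|z)$ and $H(\cdot|z)$ be the distribution functions of $X$, $C$ and $Y$ given $Z=z$, and put

$$
H^{(j)}(t|z)=\mathbb P[Y\le t,\xi=j|Z=z]\quad(0\le j\le m),\qquad U=\sum_{j=1}^mH^{(j)}.
$$

Then $H=H^{(0)}+U$, and conditional independence gives

$$
\bar H=\bar F_X\bar G,\qquad dU(t|z)=\bar G(t^-|z)\,dF_X(t|z).\tag{2.1}
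$$

For a horizon $\tau_z\ge0$ and $1\le j\le m$, the target is

$$
\bar r_j(z)=\int_0^{\tau_z}\frac{\psi(t)}{\bar G(t^-|z)}\,dH^{(j)}(t|z).
$$

Any horizons satisfying F1 below are allowed.

Given a kernel $K$, set $K_h=h^{-d}K(\cdot/h)$ and $W_i(z)=K_{h_n}(z-Z_i)/\sum_{k=1}^nK_{h_n}(z-Z_k)$. Define

$$
H_n^{(j)}(t|z)=\sum_{i=1}^nW_i(z)I(Y_i\le t,\xi_i=j),\qquad U_n=\sum_{j=1}^mH_n^{(j)},\qquad H_n=H_n^{(0)}+U_n.
$$

Beran's estimator of $\bar G$ and the estimator of BG are

$$
\bar G_n(t|z)=\prod_{i\le n:\,Y_i\le t,\ \xi_i=0}\Big(1-\frac{W_i(z)}{\bar H_n(Y_i^-|z)}\Big),\qquad
\hat r_{jn}(z)=\int_0^{\tau_z}\frac{\psi(t)}{\bar G_n(t|z)}\,dH_n^{(j)}(t|z).
$$

Since $C$ has no atoms, almost surely no censored time coincides with another observed time. We work on this event. In particular, $\bar G_n(t|z)$ may be replaced by $\bar G_n(t^-|z)$ in $\hat r_{jn}$.

## 3 Strong uniform consistency

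Denote by $f$ the density of $Z$. Fix a compact set $\Delta\subset\mathbb R^d$ and put $\Gamma=\{(t,z):z\in\Delta,\ 0\le t\le\tau_z\}$. The assumptions are as follows.

**F1.** $\gamma=\inf_{z\in\Delta}\bar H(\tau_z|z)>0$.

**F2.** $\inf_{z\in\Delta}f(z)>0$.

**F3.** There are $\rho,c_0>0$ such that, for all $(t,z)\in\Gamma$ and $0\le j\le m$, the functions $f$ and $H^{(j)}(t|\cdot)f$ are $C^2$ near the closed ball $B(z,\rho)$, and on this ball their Hessians stay within $c_0$ of their values at $z$.

**F4.** $K=\phi\circ P$, with $P$ a polynomial and $\phi\ge0$ of bounded variation on $\mathbb R$. Moreover $\int K=1$, $\int xK(x)dx=0$ and $\int|x|^2K(x)dx<\infty$.

**F5.** The variation of $\psi$ on $[0,\tau_z]$ is at most $M<\infty$ for all $z\in\Delta$.

**F6.** $h_n\to0$ and $nh_n^d/|\log h_n|\to\infty$.

**F7.** At least one of $f(x)$ and $|x|^{d+2}K(x)$ is bounded on $\mathbb R^d$.

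Assumptions F1–F6 are numbered as in BG. Assumption F3 is all we need from their requirement that the Hessians be continuous in $z$, uniformly over $\Gamma$. In F6 we have dropped their conditions $|\log h_n|/\log\log n\to\infty$ and $h_n^d\le ch_{2n}^d$, and $(h_n)$ need not be monotone. Assumption F7 is not listed in BG, but the proof of their Lemma 3.2 uses $\|f\|_\infty<\infty$. Section 4 shows that F7 cannot simply be omitted.

We begin with the random fluctuations. For a fixed $j$, let $S_n(t,z,h)$ be either of the sums

$$
\sum_{i=1}^nI(Y_i\le t,\xi_i=j)K\Big(\frac{z-Z_i}h\Big),\qquad\sum_{i=1}^nK\Big(\frac{z-Z_i}h\Big).
$$

**Lemma 3.1** *Under F4,*

$$
\sup_{t\in\mathbb R,\ z\in\mathbb R^d,\ h>0}\Big|\sqrt{S_n(t,z,h)}-\sqrt{\mathbb ES_n(t,z,h)}\Big|=\mathcal O\big(\sqrt{\log n}\big)\quad a.s.
$$

**Proof.** We treat the first sum. For the second, delete the indicator. By scaling, assume $0\le\phi\le1$. Let $\theta=(t,Q)$, where $Q$ is any polynomial on $\mathbb R^d$ of degree at most $\deg P$, so that $\theta$ ranges over some $\mathbb R^q$. Take $2n$ observations and put

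$$
g_i=I(Y_i\le t,\xi_i=j)\,\phi(Q(Z_i)),\qquad S=\sum_{i=1}^ng_i,\qquad S'=\sum_{i=1}^ng_{n+i},\qquad\mu=\mathbb ES.
$$

Since $P((z-\cdot)/h)$ is such a polynomial, it suffices to bound $\sup_\theta|\sqrt S-\sqrt\mu|$. The events below are projections of Borel sets, hence measurable for the completed probability.

Choose $\mathcal O(n)$ points $u_k$ such that $\phi$ oscillates by at most $1/n$ on each open interval of their complement. To do so, cut where the cumulative variation of $\phi$ crosses a multiple of $1/n$. Given the observations, classify $\theta$ by the signs ($-$, $0$ or $+$) of

$$
t-Y_i\quad\text{and}\quad Q(Z_i)-u_k\qquad(i\le2n,\ \text{all }k).
$$

These are $L=\mathcal O(n^2)$ affine functions of $\theta$. Within a class each $g_i$ varies by at most $1/n$, so $\sqrt S$ and $\sqrt{S'}$ vary by at most $1$.

Classes are convex. Hence a new nonconstant affine function splits only those that meet its zero hyperplane, each into at most three. The largest possible number of classes thus satisfies $N(L,q)\le N(L-1,q)+2N(L-1,q-1)$, with $N(0,q)=N(L,0)=1$. By induction it is at most $N=(2L+1)^q=\mathcal O(n^{2q})$.

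Now exchange observations $i$ and $n+i$ according to independent fair signs $\sigma_i$. This preserves the classes and the law of the sample. For fixed $\theta$, the sums after the exchange satisfy

$$
|\sqrt S-\sqrt{S'}|\le\frac{|S-S'|}{\sqrt{S+S'}}=\Big|\sum_{i=1}^n\sigma_ic_i\Big|,\qquad c_i=\frac{g_i-g_{n+i}}{(g_1+\dots+g_{2n})^{1/2}},
$$

with $0/0=0$. As $0\le g_i\le1$, we have $\sum c_i^2\le1$, and the inequality of Hoeffding (1963) gives $\mathbb P_\sigma(|\sum\sigma_ic_i|>x)\le2e^{-x^2/2}$. Taking one $\theta$ in each class, we get

$$
\mathbb P\Big(\sup_\theta|\sqrt S-\sqrt{S'}|>x+2\Big)\le2Ne^{-x^2/2}.\tag{3.1}
$$

For each $\theta$ with $\mu>0$ we have $\mathbb E(\sqrt{S'}-\sqrt\mu)^2\le\operatorname{Var}(S')/\mu\le1$. So $|\sqrt{S'}-\sqrt\mu|\le2$ with probability at least $3/4$, which is also true if $\mu=0$. Whenever the first $n$ observations admit a $\theta$ with $|\sqrt S-\sqrt\mu|>x+4$, the event in (3.1) therefore has conditional probability at least $3/4$. Thus

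$$
\mathbb P\Big(\sup_\theta|\sqrt S-\sqrt\mu|>x+4\Big)\le3Ne^{-x^2/2}.
$$

For $x^2=(4q+4)\log n$ this is $\mathcal O(n^{-2})$, and the Borel–Cantelli lemma applies. $\square$

**Lemma 3.2** *Under F2–F4, F6 and F7, for $0\le j\le m$,*

$$
\sup_{(t,z)\in\Gamma}|H_n^{(j)}(t|z)-H^{(j)}(t|z)|=\mathcal O(a_n+h_n^2)\quad a.s.
$$

**Proof.** Write $h=h_n$. All bounds are uniform on $\Gamma$. Let $\ell=H^{(j)}(t|\cdot)f$, and let $\ell_n(z)$ and $f_n(z)$ be the two sums $S_n(t,z,h)$ divided by $nh^d$. Then

$$
H_n^{(j)}-H^{(j)}=\frac{(\ell_n-\ell)-H^{(j)}(f_n-f)}{f_n}.
$$

By F2 and F6, it is enough to show that $\ell_n-\ell$ and $f_n-f$ are $\mathcal O(a_n+h^2)$. One argument serves for both, and we write it for $\ell$.

On $B(z,\rho)$, the function $0\le\ell\le f$ is uniformly bounded, and by F3 so is its second order Taylor polynomial at $z$. The coefficients of this polynomial are then uniformly bounded. Hence, for a constant $c$ and all $u\in\mathbb R^d$,

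$$
|\ell(z-u)-\ell(z)+u^T\nabla\ell(z)|\le c|u|^2+I(|u|>\rho)f(z-u).
$$

Integrate against $K_h(u)du$. If $f$ is bounded, the last term is $\mathcal O(|u|^2)$. Otherwise F7 gives $K_h(u)=\mathcal O(h^2)$ on $|u|>\rho$, and $f$ has integral one. In both cases F4 yields

$$
\mathbb E\ell_n(z)-\ell(z)=\mathcal O(h^2).
$$

In particular $\mathbb E\ell_n$ is bounded. Put $b_n=(\log n/(nh^d))^{1/2}$. Lemma 3.1 says that $\sqrt{\ell_n}=\sqrt{\mathbb E\ell_n}+\mathcal O(b_n)$ a.s. If $h\le n^{-1/(6d)}$, then $\log n\le6d|\log h|$, so $b_n^2\le6d\,a_n^2$. If not, then $\log n\le6n^{1/6}\le6nh^{5d}$, so $b_n^2\le6h^{4d}$. Thus $b_n=\mathcal O(a_n+h^{2d})\to0$, and squaring gives

$$
\ell_n-\mathbb E\ell_n=\mathcal O(a_n+h^{2d})\quad\text{a.s.}\tag{3.2}
$$

Adding the bias completes the proof. $\square$

The last lemma is deterministic, and holds for any nonnegative weights with sum one. Fix $z\in\Delta$ and omit it from the notation. For a function $g$ on $[0,\tau]$, let $\|g\|_v$ be $\sup|g|$ plus the variation of $g$. This norm is submultiplicative. For a finite signed measure $\nu$ and $t\le\tau$ we have the integration by parts bound

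$$
\Big|\int_0^tg\,d\nu\Big|\le\|g\|_v\sup_{s\le\tau}|\nu([0,s])|.\tag{3.3}
$$

No continuity is needed: on $[0,t]$, the Jordan decomposition writes $g-g(t)$ as a signed mixture of indicators of intervals $[0,s]$ or $[0,s)$, with total weight at most the variation of $g$.

**Lemma 3.3** *Assume F1, and suppose that $\varepsilon=\sum_{j=0}^m\sup_{t\le\tau}|H_n^{(j)}(t)-H^{(j)}(t)|\le\gamma/2$. Then, for $1\le j\le m$,*

$$
\sup_{t\le\tau}\Big|\frac1{\bar G_n(t)}-\frac1{\bar G(t)}\Big|\le\frac{12\,\varepsilon}{\gamma^2},\qquad|\hat r_{jn}-\bar r_j|\le\frac{14\,\|\psi\|_v\,\varepsilon}{\gamma^2}.
$$

**Proof.** On $[0,\tau]$ we have $\bar G\ge\gamma$ and $\bar H_n\ge\gamma/2$. Put $w=1/\bar G$ and $w_n=1/\bar G_n$. Both sets of weights conserve mass:

$$
\int_0^tw(s^-)\,dU(s)+w(t)\bar H(t)=1=\int_0^tw_n(s^-)\,dU_n(s)+w_n(t)\bar H_n(t).
$$

Indeed, by (2.1) the left side is $F_X(t)+\bar F_X(t)$. The right side starts from $1$ and can change only at observed times. At a censored time, $\bar H_n$ and $\bar G_n$ are multiplied by the same positive factor and $U_n$ does not move. At a failure time, $w_n$ does not move and $U_n$ gains what $\bar H_n$ loses.

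Let $D=w_n-w$ and $A(t)=\int_0^tD(s^-)\,dU_n(s)$. Subtracting the two identities gives

$$
A+\bar H_nD=e,\qquad e(t)=\int_0^tw(s^-)\,d(U-U_n)(s)+w(t)(H_n-H)(t).\tag{3.4}
$$

Since $w$ is monotone, $\|w(\cdot^-)\|_v\le2/\gamma$, and (3.3) gives $|e|\le3\varepsilon/\gamma$.

The step function $A$ has $A(0)=0$, because $D(0^-)=0$. At a jump time $s>0$ of $U_n$, put $\lambda=(U_n(s)-U_n(s^-))/\bar H_n(s^-)\in[0,1]$. By (3.4),

$$
A(s)=A(s^-)+\lambda\bar H_n(s^-)D(s^-)=(1-\lambda)A(s^-)+\lambda e(s^-).
$$

This is a convex combination, so $|A|\le3\varepsilon/\gamma$ throughout. Hence $|D|=|e-A|/\bar H_n\le12\varepsilon/\gamma^2$. Finally,

$$
\hat r_{jn}-\bar r_j=\int_0^\tau\psi(s)D(s^-)\,dH_n^{(j)}(s)+\int_0^\tau\psi(s)w(s^-)\,d(H_n^{(j)}-H^{(j)})(s).
$$

In absolute value the first term is at most $12\|\psi\|_v\varepsilon/\gamma^2$, and by (3.3) the second is at most $2\|\psi\|_v\varepsilon/\gamma$. $\square$

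**Theorem 3.1** *Under F1–F7, for $1\le j\le m$,*

$$
\sup_{z\in\Delta}|\hat r_{jn}(z)-\bar r_j(z)|=\mathcal O\Big(\big(|\log h_n|/(nh_n^d)\big)^{1/2}\Big)+\mathcal O(h_n^2)\quad a.s.
$$

**Proof.** By Lemma 3.2, almost surely the quantity $\varepsilon$ of Lemma 3.3 is $\mathcal O(a_n+h_n^2)$ uniformly in $z\in\Delta$. By F6 it is eventually at most $\gamma/2$ for all these $z$. By F5, $\|\psi\|_v\le|\psi(0)|+2M$ on every $[0,\tau_z]$. Lemma 3.3 gives the result. $\square$

## 4 Concluding remarks

Lemma 3.3 depends on $\psi$ only through $\|\psi\|_v$. It therefore covers all the functions $\psi=I(\cdot\le t)$ at once. Denote the corresponding $\hat r_{jn}(z)$ and $\bar r_j(z)$ by $\hat F_n^{(j)}(t|z)$ and $F^{(j)}(t|z)$. Since also $|G_n-G|\le|1/\bar G_n-1/\bar G|$, we recover Theorem 3.1 and Corollary 4.1 of BG with the corrected bias.

**Corollary 4.1** *Under F1–F4, F6 and F7, both $\sup_\Gamma|G_n-G|$ and $\sup_\Gamma|\hat F_n^{(j)}-F^{(j)}|$ are $\mathcal O(a_n+h_n^2)$ almost surely.*

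The bandwidth $h_n=(\log n/n)^{1/(d+4)}$ balances the two terms and gives the rate $(\log n/n)^{2/(d+4)}$.

We end by showing that our two departures from the published statement are forced. Take $m=2$, $\psi=1$, $\tau_z=1$, and let $\Delta$ be the closed unit ball. Let $X$ be uniform on $[0,2]$ and $C$ uniform on $[2,3]$, with $X$, $C$ and $(Z,\eta)$ independent. Write $\pi(z)=\mathbb P[\eta=1|Z=z]$, and set $T_\eta=X$, $T_{3-\eta}=X+1$. Nothing is censored on $[0,1]$, so

$$
\hat r_{1n}(0)=H_n^{(1)}(1|0),\qquad\bar r_1(0)=\pi(0)/2.
$$

Both examples below satisfy all the assumptions listed in BG.

*The term $h_n^2$ cannot be improved.* Let $f$ and $K$ be the standard Gaussian density, and let $\pi(z)=e^{-|z|^2/2}$. By (3.2), its analogue for $f_n$, and a Gaussian integral, almost surely

$$
\hat r_{1n}(0)=\frac12\Big(\frac{1+h_n^2}{1+2h_n^2}\Big)^{d/2}+\mathcal O(a_n+h_n^{2d})
=\bar r_1(0)-\Big(\frac d4+o(1)\Big)h_n^2+\mathcal O(a_n+h_n^{2d}).
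$$

For $d\ge2$, (1.1) thus forces $h_n^2=\mathcal O(a_n)$, in which case it follows from Theorem 3.1. For instance, with the bandwidth $h_n=n^{-1/(5d)}$ recommended in BG, the error at $0$ has exact order $n^{-2/(5d)}$, whereas (1.1) would give $\mathcal O(n^{-2/5}\sqrt{\log n})$.

*Assumption F7 cannot be omitted.* Let $d=1$ and $h_n=n^{-1/5}$. Let $\pi$ be smooth, with $\pi(0)=1$ and $\pi=0$ on $[1,\infty)$. Take $K$ proportional to

$$
e^{-x^2}+\sum_{k\ge2}k^{-2}I\big(\big||x|-k2^k\big|\le8^{-k}\big),
$$

which is even, has bounded variation and has a finite second moment. Take a smooth positive density $f$ that gives mass at least $ck^{-2}$ to $[k-16^{-k},k+16^{-k}]$ for every $k\ge2$, where $c>0$.

Along $n=32^k$ we have $h_n=2^{-k}$. The observations with $Z_i\le1$ contribute $\mathcal O(n2^{-k})$ in expectation to $\sum_iK(Z_i/h_n)$. The contribution of the others has mean at least $c'nk^{-4}$ for some $c'>0$, and variance at most $\|K\|_\infty$ times its mean. So the total weight of the observations with $Z_i\le1$ tends to $0$ in probability. Only these can have $\xi_i=1$. Hence $\hat r_{1n}(0)\to0$ in probability along this subsequence, although $\bar r_1(0)=1/2$.
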